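# The Metropolis Algorithm Is Slower than Diffusion under Scale-Invariant Mixing

Claude

*Autonomous unpublished manuscript*

Consider the single-site Metropolis algorithm for a translation-invariant spin system, with finitely many spin values and range-one interaction, on a torus of dimension $d\ge2$. Suppose the Gibbs distributions satisfy a spatial mixing condition whose constants do not depend on the scale. We prove that the relaxation time is then at least of the order of the $(2+\varepsilon)$th power of the correlation length. No monotonicity is needed. The condition is verified for the planar Potts models with two and three states. At criticality, on a torus with $n$ sites, these need at least order $n^p$ steps for some $p>2$. For the three-dimensional Ising model the condition is reduced to a bound on interface free energy, which we do not prove.

## 1. INTRODUCTION

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, $d\ge2$, with the sup-norm distance $|x-y|$. Give each site one of $q\ge2$ spin values. For a real function $V$, set

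$$\pi(\sigma)\propto\exp\Big(-\sum_{x\in\mathbb T}V(\sigma_{x+\{0,1\}^d})\Big).\tag{1.1}$$

A step of the Metropolis chain $M$ picks a site and a new spin value uniformly, and accepts the resulting $\sigma'$ with probability $\min\{1,\pi(\sigma')/\pi(\sigma)\}$. Let $\beta_1$ be the second largest eigenvalue of $M$ and put $\lambda=L^d(1-\beta_1)$. Thus $1/\lambda$ is the relaxation time counted in sweeps. Upper bounds on $\lambda$ give lower bounds on running time, since in total variation

$$\max_\sigma\|M^k_\sigma-\pi\|\ge|\beta_1|^k/2.\tag{1.2}$$

At a critical point one expects $1/\lambda\approx L^z$. Diaconis and Saloff-Coste [4, Section 3] record the belief that the critical planar Ising model on $n$ sites needs order $n^p$ steps with $p>2$. This says that $z$ exceeds 2, the exponent of diffusion. We show that such a strict inequality follows from a single static property of $\pi$, in any dimension.

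A *scale* is one of the numbers $1,2,4,\dots$. For a scale $s$, an *$s$-cube* is a set $sx+\{0,\dots,s-1\}^d$. Write $\pi_\Lambda^\tau$ for the Gibbs distribution in a finite $\Lambda\subset\mathbb Z^d$ with boundary condition $\tau$.

**DEFINITION 1.1.** The interaction has *scale-invariant mixing* if for each $K$ there is $\kappa(K)>0$ with the following property. Let $s$ be any scale and let $S\subset\Lambda$ be unions of at most $K$ $s$-cubes. If $\tau$ and $\tau'$ agree within distance $s$ of $S$, then

$$\pi_\Lambda^\tau(\sigma_S=\eta)\ge\kappa(K)\,\pi_\Lambda^{\tau'}(\sigma_S=\eta)\qquad\text{for all }\eta.\tag{1.3}$$

This condition allows correlations that decay like a power of the distance.

**THEOREM 1.2.** *Assume scale-invariant mixing. There are $\varepsilon,c,C>0$, depending only on $d$ and $\kappa(\cdot)$, such that for all $L$, all $x,y\in\mathbb T$, and all functions $u,v$ bounded by one,*

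$$|\mathrm{Cov}_\pi(u(\sigma_x),v(\sigma_y))|\le C\exp\big(-c\,|x-y|\,\lambda^{1/(2+\varepsilon)}\big).\tag{1.4}$$

*In particular, if for all large $L$ some such covariance at distance $\lfloor L/4\rfloor$ is at least a fixed power of $1/L$, then $\lambda=O((\log L/L)^{2+\varepsilon})$.*

**THEOREM 1.3.** *For the critical Potts model with $q=2$ or $q=3$ on the two-dimensional torus with $n=L^2$ sites, there are $p>2$ and $C$ such that $1-\beta_1\le Cn^{-p}$. Hence at least order $n^p$ steps are necessary from the worst starting state.*

*Remarks.* 1. Lubetzky and Sly [14] proved polynomial upper bounds for the critical planar Ising model, together with the lower bound $1/\lambda\ge cL^{7/4}$. Gheissari and Lubetzky [7] proved polynomial upper bounds for $q=3$.

2. The closest earlier result is that of Masaoka, Soejima, and Watanabe [16], who proved $\lambda=O((\log L/L)^2)$ for critical Ising tori. They use an inequality of Gosset and Huang [8], which is essentially (1.4) with $\varepsilon=0$ and needs no mixing assumption.

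3. Simulations of the Ising model give $z\approx2.167$ for $d=2$ [17] and $z\approx2.024$ for $d=3$ [10]. Our $\varepsilon$ comes from a compactness argument and is not explicit.

Section 2 verifies scale-invariant mixing in examples. Section 3 gives tools for block dynamics. Section 4 reduces Theorem 1.2 to a statement about nearly harmonic functions. Section 5 shows that a failure of this statement would produce a random field resembling the Laplacian of a Gaussian free field. Section 6 shows that (1.3) excludes such a field.

## 2. EXAMPLES

### 2.1. Planar Potts Models

Here $\pi(\sigma)\propto\exp(\beta\sum_{x\sim y}1\{\sigma_x=\sigma_y\})$ and $\beta_c=\log(1+\sqrt q)$. We use the Edwards–Sokal coupling with the random-cluster model, and the FKG and comparison inequalities for that model [9]. We also use a theorem of Duminil-Copin, Sidoravicius, and Tassion [6], together with its dual:

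*For $1\le q<4$, at criticality, the probability of an open crossing between opposite sides of a rectangle of bounded aspect ratio is bounded away from $0$ and $1$, uniformly in its size and in the boundary condition on the rectangle.*

**PROPOSITION 2.1.** *For $d=2$, $q\in\{2,3\}$, and $0\le\beta\le\beta_c$, the Potts model has scale-invariant mixing, with $\kappa$ independent of $\beta$.*

*Proof.* Bounded $s$ is trivial, so take $s$ large. Let $\Lambda'=\Lambda\setminus S$, and let $\Gamma$ be the set of sites of $\Lambda$ at distance $s/2$ from $S$. Write $\mu(\cdot\mid\eta,\tau)$ for the law of $\sigma_\Gamma$ given $\sigma_S=\eta$ and $\tau$. We first show that for all $\eta,\eta'$,

$$\sum_\gamma\min\{\mu(\gamma\mid\eta,\tau),\mu(\gamma\mid\eta',\tau')\}\ge c(K).\tag{2.1}$$

We use a coupling of the kind found in [1, 7]. Under either boundary condition, the edge configuration is the wired random-cluster measure on $\Lambda'$ conditioned on a decreasing event. Couple both configurations below a wired sample, one edge at a time. Start from the sites where the boundary conditions differ and reveal their open cluster in the wired sample, moving only through $\Lambda'$. When this stops, the edges from the cluster to the rest of $\Lambda'$ are closed in all three configurations. The remaining spins then have the same conditional law in both systems. So it suffices to bound below the wired probability that $\Lambda'$ contains no open path of diameter at least $s/4$.

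Put $u=s/16$. Such a path has a point at distance at least $u/4$ from $u\mathbb Z^2$. Take the $7\times7$ array of $(u/32)$-squares centered on the square containing this point. It meets at most one line of the grid of mesh $u$, so its intersection with $\Lambda'$ is a rectangle. To leave the array, the path must cross a rectangle contained in $\Lambda'$ whose sides consist of between one and seven such squares. The number of these rectangles is bounded in terms of $K$. By the crossing theorem and FKG, none is crossed with probability at least $c(K)$. This proves (2.1).

Since $\Gamma$ separates $S$ from the sites where $\tau\neq\tau'$,

$$\mu(\gamma\mid\eta,\tau')\,\mu(\gamma\mid\eta',\tau)=R\,\mu(\gamma\mid\eta,\tau)\,\mu(\gamma\mid\eta',\tau'),\qquad R=\frac{\pi_\Lambda^\tau(\eta)\,\pi_\Lambda^{\tau'}(\eta')}{\pi_\Lambda^{\tau'}(\eta)\,\pi_\Lambda^\tau(\eta')}.$$

Take square roots and sum over $\gamma$. Cauchy–Schwarz and (2.1) give $R\le c(K)^{-2}$. Clearing denominators and summing over $\eta'$ gives (1.3), with $\tau,\tau'$ interchanged. ∎

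*Proof of Theorem 1.3.* The covariance of $1\{\sigma_x=1\}$ and $1\{\sigma_y=1\}$ is $(q-1)/q^2$ times the probability that $x$ and $y$ are connected. For $|x-y|=\lfloor L/4\rfloor$, gluing $O(\log L)$ rectangle crossings by FKG bounds this probability below by $L^{-C}$. Apply Theorem 1.2 and (1.2). ∎

### 2.2. The Ising Model in Higher Dimensions

For an $s$-cube $c$, let $3c$ be the concentric cube of side $3s$. Let $Z_s^\pm$ be the zero-field ferromagnetic Ising partition function in $3c\setminus c$, with spins $\pm$ on $c$ and $+$ outside $3c$.

**PROPOSITION 2.2.** *If $\inf_sZ_s^-/Z_s^+>0$, the Ising model has scale-invariant mixing. If this holds at $\beta_c$, then $\lambda=O(L^{-z})$ there for some $z>2$.*

*Proof.* Fix any collection of spins in $3c\setminus c$. Let $Z(\eta,\xi)$ be the partition function with $\eta$ on $c$ and $\xi$ outside $3c$. It is log-supermodular, so

$$1\le\frac{Z(\eta,\xi)Z(-,-)}{Z(\eta,-)Z(-,\xi)}\le e^{4u},$$

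where $e^{4u}$ is the value at $(+,+)$. Merge $c$ into one spin, and give it a field making its mean $\pm\tanh u$ when $\xi=\pm$.

Ding, Song, and Sun [5, Theorem 1.1] prove that on any finite ferromagnetic graph, the difference between the means of a spin under plus and minus boundary conditions is largest at zero field. Regard the fixed spins as fields. Their theorem and Griffiths' inequality give $\tanh u\le(Z_s^+-Z_s^-)/(Z_s^++Z_s^-)$, so $u$ is bounded. Changing $\xi$ thus changes the law on $c$ by a bounded factor. Revealing the cubes of $S$ one at a time gives (1.3).

At $\beta_c$, the Simon–Lieb inequality gives a covariance of order at least $L^{1-d}$ at distance $\lfloor L/4\rfloor$; see [16]. Apply Theorem 1.2. ∎

## 3. BLOCK DYNAMICS

From now on scale-invariant mixing is assumed. Norms and inner products are in $\ell^2(\pi)$ unless stated otherwise. For $A\subset\mathbb T$, let $E_A$ be conditional expectation given the spins outside $A$, and let $D_A=I-E_A$. These are orthogonal projections. If $A\subset A'$, then $D_AD_{A'}=D_A$. If $A,A'$ are at distance at least 2, then $E_AE_{A'}=E_{A'}E_A=E_{A\cup A'}$.

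We apply (1.3) only to sets of diameter less than $L/2$, and the grid may be translated. The first lemma is the usual two-block estimate [15].

**LEMMA 3.1.** *Let $A=A_1\cup A_2$. Suppose $A_1$ and $A_1\setminus A_2$ are unions of at most $K$ $s$-cubes, and $A_1\setminus A_2$ is at distance greater than $s$ from $A_2\setminus A_1$. Then*

$$\kappa(K)\,E_A[(D_Au)^2]\le E_A[(D_{A_1}u)^2+(D_{A_2}u)^2].\tag{3.1}$$

*Consequently, if $A$ is a union of at most $K$ $s$-cubes $c$,*

$$D_A\le C(K)\sum_cD_{3c}.\tag{3.2}$$

*Proof.* Condition on the spins outside $A$. By (1.3), the joint law on $A_1\setminus A_2$ and $A_2\setminus A_1$ is at least $\kappa$ times the product of its marginals. On mean-zero functions, therefore, $\|E_{A_1}E_{A_2}\|\le1-\kappa$ and $\|E_{A_1}+E_{A_2}\|\le2-\kappa$. This is (3.1). For (3.2), use induction with $A_1=A\cap3c$ and $A_2=A\setminus c$. ∎

For a scale $r$, let $B_r(x)=x+\{0,\dots,r-1\}^d$ and

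$$H_r=r^{-d-2}\sum_{x\in\mathbb T}D_{B_r(x)},\qquad\mathcal E_r(u)=\langle u,H_ru\rangle.$$

This is block dynamics slowed by the diffusive factor $r^2$. Inverses are taken on mean-zero functions. The next lemma rests on squaring a sum of projections and noting that commuting terms contribute positively, as in Knabe [13]. A related quadratic comparison of scales appears in [3].

**LEMMA 3.2.** *Let $R\le L/100$ be a scale, and let $\omega_r\ge0$ be weights on the scales $r\le R/2$. Given $f$, put*

$$G_{r,x}=\omega_rr^{-d-2}D_{B_r(x)}f,\qquad F=\sum_r\omega_rH_rf,\qquad\Theta=R\|F\|+\sum_r\omega_r\mathcal E_r(f)^{1/2}.$$

*Then, with $C$ depending only on $d$,*

(i) $\displaystyle\sum_r\sum_{|x-y|>2r}\min(|x-y|,R)^2\langle G_{r,x},G_{r,y}\rangle\le C\Theta^2$;

(ii) $\|\omega_rH_rf\|\le C\Theta/r$;

(iii) $\langle F,H_R^{-1}F\rangle\le C\Theta^2$.

*Proof.* Put $c_r=\omega_r\mathcal E_r(f)^{1/2}$. For a frequency $k$ of the torus, let $G_r(k)=\sum_xe^{ik\cdot x}G_{r,x}$ and $G(k)=\sum_rG_r(k)$. Write $\int d\xi$ for the average over frequencies and $|\xi|$ for the distance to zero. Plancherel gives $\int\|G_r(\xi)\|^2d\xi=c_r^2r^{-d-2}$. Let $J\ge0$ be the least number with $\|G(k)\|^2\le\|F\|^2+J^2|k|^2$ for all $k$. We have

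$$\|F\|^2-\|G(k)\|^2=\sum_{r,r',x,y}(1-\cos k\cdot(x-y))\langle G_{r,x},G_{r',y}\rangle.$$

Choose a smooth even $0\le\psi\le1$, equal to 1 on $[-1,1]^d$ and supported in $[-2,2]^d$. Split each term using the weights $\psi$ and $1-\psi$ evaluated at $(x-y)/\max(r,r')$. The terms with weight $1-\psi$ involve commuting projections, so they are nonnegative. Call their sum $\mathrm{Far}(k)$. The other terms with larger scale $r$ sum to

$$N_r(k)=\int\hat\theta(\xi)\,\mathrm{Re}\Big\langle G_r(\xi),\,2G(\xi)-G_r(\xi)-2\sum_{r'>r}G_{r'}(\xi)\Big\rangle d\xi,$$

where $\theta(v)=\psi(v/r)(1-\cos k\cdot v)$. Smoothness of $\psi$ gives

$$|\hat\theta|\le C\min(1,r|k|)^2\,w,\qquad w(\xi)=\sum_{p\in\{0,\pm k\}}r^d(1+r|\xi-p|)^{-d-3}.$$

In $L^2(w\,d\xi)$, the norm of $G_{r'}$ is at most $Cc_{r'}/r$ for $r'\ge r$, and that of $G$ is at most $C(\|F\|+J|k|+J/r)$. Hence $|N_r(k)|\le C|k|^2c_r(\Theta+J)$. Summing,

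$$\|G(k)\|^2+\mathrm{Far}(k)\le\|F\|^2+C|k|^2\,\Theta(\Theta+J).\tag{3.3}$$

Thus $J\le C\Theta$. The mean of $1-\cos k\cdot v$ over $|k|\le1/R$ is at least $c\min(1,|v|/R)^2$, so averaging (3.3) gives (i). For (ii), expand the square, using (i) when $|x-y|>2r$ and Cauchy–Schwarz otherwise.

For (iii), choose a tent function $\varphi$ on $B_{R/2}(0)$ with sum 1. Let $F_z=\sum_{r,x}\varphi(x-z)G_{r,x}$. Then $F=\sum_zF_z$ and $F_z=D_{B_R(z)}F_z$. Plancherel and $J\le C\Theta$ give $\sum_z\|F_z\|^2\le CR^{-d-2}\Theta^2$. So $|\langle F,g\rangle|\le C\Theta\,\mathcal E_R(g)^{1/2}$ for every $g$, which is (iii). ∎

## 4. COMPARISON OF SCALES

The main estimate says that a nearly harmonic function cannot be approximated by functions whose energy at larger scales stays of diffusive size.

**PROPOSITION 4.1.** *For every $a\ge1$ the following holds for all sufficiently large $n$, depending only on $a,d,\kappa(\cdot)$. Let $r\le\ell$ be scales with $n\ell\le L/100$, and suppose*

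$$n^2\ell^2\|H_rf\|^2\le\mathcal E_r(f).\tag{4.1}$$

*Then there are scales $\rho_1,\rho_2\in[\ell,n\ell]$ such that, for every $g$,*

$$\mathcal E_r(f-g)+\frac1n\big(\mathcal E_{\rho_1}(g)+\mathcal E_{\rho_2}(g)\big)\ge\frac an\,\mathcal E_r(f).\tag{4.2}$$

This is proved in Sections 5 and 6. We first draw the consequences.

**PROPOSITION 4.2.** *There are a scale $K>1$ and a constant $C_1$ such that, for every mean-zero $F$, the numbers $e_r=\langle F,H_r^{-1}F\rangle$ satisfy*

$$e_{Kr}\le\tfrac12e_r+C_1r^2\|F\|^2\qquad\text{whenever }Kr\le L/100.$$

*Proof.* Fix a small $\delta$. Take $a=\delta^{-2}$, an integer $n\ge1/\delta$ as in Proposition 4.1, and $m=\lceil\delta n\rceil$. Let $b$ be a scale, large in terms of $n$ and $\delta$. Set $K=b^{m+1}$, $R=Kr$, and $\ell_j=R/b^j$ for $1\le j\le m$.

Lemma 3.2(iii) with one weight gives $e_R\le C(e_r+R^2\|F\|^2)$. This suffices if $R^2\|F\|^2>\delta e_r$, so assume the reverse inequality.

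Starting from $A_0=H_r$, we construct operators $A_j$ and put $f_j=A_j^{-1}F$. Each step adds two operators $H_\rho/n$, with $\rho\in[\ell_j,n\ell_j]$ at step $j$. The total added weight is at most $4\delta$, and $\langle f_j,A_jf_j\rangle\le e_r$. By Cauchy–Schwarz, the quantity $\Theta$ for the equation $F=A_jf_j$ satisfies

$$\Theta\le\mathcal E_r(f_j)^{1/2}+3\sqrt{\delta e_r}\le4\sqrt{e_r}.\tag{4.3}$$

Suppose $\mathcal E_r(f_{j-1})>\delta e_r$. All scales added so far are at least $b\ell_j$. Summing Lemma 3.2(ii) over them gives $\|H_rf_{j-1}\|\le C\sqrt{e_r}/(b\ell_j)$. For large $b$, (4.1) holds with $\ell=\ell_j$. Take $\rho_1,\rho_2$ from Proposition 4.1 and set $A_j=A_{j-1}+(H_{\rho_1}+H_{\rho_2})/n$. With $h=f_{j-1}-f_j$,

$$\langle F,f_{j-1}\rangle-\langle F,f_j\rangle=\langle h,A_{j-1}h\rangle+\frac{\mathcal E_{\rho_1}(f_j)+\mathcal E_{\rho_2}(f_j)}n>\frac{e_r}{\delta n}.$$

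This cannot happen $m$ times. So some $j<m$ has $\mathcal E_r(f_j)\le\delta e_r$. Now (4.3) and Lemma 3.2(iii) give $e_R\le16C\delta e_r$. Choose $\delta\le1/(32C)$. ∎

*Proof of Theorem 1.2.* Define $\varepsilon$ by $K^\varepsilon=2$. Iterating Proposition 4.2 gives, for $R=K^j\le L/100$,

$$(R^2H_R)^{-1}\le R^{-2-\varepsilon}H_1^{-1}+C_1.\tag{4.4}$$

The Metropolis update $M_x$ at $x$ satisfies $I-M_x\le2D_{\{x\}}$. So the gap of $H_1$ is at least $\lambda/2$. Testing on a function of one spin shows $\lambda\le2$. Take the least $R=K^j$, $j\ge0$, with $R^{2+\varepsilon}\lambda\ge1$. If $R>L/100$, then (1.4) is trivial. Otherwise, by (4.4), the dynamics that resamples each $B_R(x)$ at rate $R^{-d}$ has gap at least $1/(2+C_1)$.

Run this dynamics from $\pi$ for time $t$, and let $k=\lfloor|x-y|/4R\rfloor$. Trace updates backward from $x$, each block lying within distance 1 of the preceding one. The expected number of such chains of length $k$ is at most $(3^dt)^k/k!$. If there are none from $x$ or $y$, the two final spins are determined by the initial state and the updates of two disjoint, fixed sets of blocks. Conditioning on the initial state therefore bounds the covariance by $C(3^dt)^k/k!+e^{-ct}$. Take $t=3^{-d}k/10$. ∎

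## 5. CONSTRUCTION OF A FLUX

### 5.1. Limits

A *region* is a finite union of half-open dyadic cubes in $\mathbb R^d$. Consider a family of models with the same $\kappa(\cdot)$, each with a scale $\rho$ as unit of length. Limits are taken along an ultrafilter, and we assume $\rho\to\infty$ and $L/\rho\to\infty$.

For each model let $\mathcal H$ be the space of arrays $u=(u_z)_{z\in\mathbb T}$ of functions of the spins, with

$$\|u\|^2=\rho^{-d}\sum_z\|u_z\|_{\ell^2(\pi)}^2.$$

For a region $A$, let $E_A$ act on $u_z$ as $E_{z+\rho A}$, and let $D_A=I-E_A$. Bounded families of arrays, modulo those tending to zero, form a Hilbert space $\mathbb H$, the ultraproduct.

**DEFINITION 5.1.** A *flux* is a linear map $\varphi\mapsto Y_\varphi$ from $C_c^\infty(\mathbb R^d)$ to $\mathbb H$ such that:

(F1) $\|Y_\varphi\|\le C\|\nabla\varphi\|_2$, and $\|Y_\varphi\|$ is unchanged by translating $\varphi$;

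(F2) $E_AY_\varphi=0$ if $\varphi$ is supported in the interior of $A$;

(F3) $D_AY_\varphi=0$ if $\varphi$ agrees with an affine function near $\bar A$.

The example to keep in mind is $Y_\varphi=\int h\,\Delta\varphi$, with $h$ a Gaussian free field.

**PROPOSITION 5.2.** *If Proposition 4.1 is false, there is a nonzero flux.*

The proof occupies the rest of this section. We need one fact about bilinear forms.

**LEMMA 5.3.** *Let $\Omega$ be open and let $\mathcal Q$ be a symmetric bilinear form on $C_c^\infty(\Omega)$ with $0\le\mathcal Q(\varphi,\varphi)\le C\|\nabla\varphi\|_2^2$. Suppose $\mathcal Q(\varphi,\psi)=0$ whenever $\psi$ is affine near $\operatorname{supp}\varphi$. Then*

$$\mathcal Q(\varphi,\psi)=\sum_{i,j}\int\partial_i\varphi\,\partial_j\psi\,d\nu_{ij}$$

*for a unique positive semidefinite symmetric matrix of measures $\nu$, and $\sum_j\partial_j\nu_{ij}=0$.*

*Proof.* The Schwartz kernel is supported on the diagonal. By [11, Theorem 5.2.3], $\mathcal Q(\varphi,\psi)=\sum_\alpha T_\alpha(\varphi\,\partial^\alpha\psi)$ for a locally finite family of distributions. Testing on cutoffs times $e^{\pm i\xi\cdot x}$ removes the terms with $|\alpha|>2$. The hypothesis on affine functions removes those with $|\alpha|\le1$. So $\mathcal Q=-\sum\nu_{ij}(\varphi\,\partial_i\partial_j\psi)$ with $\nu$ symmetric.

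By symmetry of $\mathcal Q$, this vanishes if $\varphi$ equals $1$ or $x_k$ near $\operatorname{supp}\psi$. That gives $\sum_j\partial_j\nu_{kj}=0$, and the stated formula. Finally,

$$\xi\cdot\nu(\chi^2)\xi=\lim_{t\to\infty}t^{-2}\mathcal Q(\chi e^{-it\xi\cdot x},\chi e^{it\xi\cdot x})\ge0.$$

This determines $\nu$ and shows it is a positive semidefinite measure. ∎

### 5.2. Choice of the Unit

Suppose Proposition 4.1 fails for some $a$ and arbitrarily large $n$. Take a counterexample for each such $n$. Replace $f$ by $(I+n\ell^2H_r)^{-1}f$. By the spectral theorem and (4.1), the difference has energy at most $\mathcal E_r(f)/n$.

For a scale $\rho\in[n^{1/9}\ell,n^{1/3}\ell]$, to be chosen below, put

$$k_x=\rho^2r^{-d-2}D_{B_r(x)},\qquad H=\sum_xk_x,$$

and normalize so that $\langle f,Hf\rangle=1$. The spectral theorem also gives

$$\|Hf\|+\|H^2f\|\le Cn^{-1/2}\quad\text{in }\ell^2(\pi).\tag{5.1}$$

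Regard a single function as an array constant in $z$. The failure of (4.2) gives, for any two fixed numbers $s_1,s_2\in2^{\mathbb Z}$, functions $g$ with

$$\langle f-g,H(f-g)\rangle_{\ell^2(\pi)}\to0,\qquad\|D_{[0,s_i)^d}\,g\|_{\mathcal H}^2\le2a\,s_i^{d+2}\quad(i=1,2).\tag{5.2}$$

For a function $\varphi$ on $\mathbb R^d$, constant outside a bounded set, let $H[\varphi]$ act on $u_z$ as $\sum_x\varphi((x-z)/\rho)k_x$. Set $m=\lfloor\log\log\log n\rfloor$ and $t=m^{-1/2}$. Define

$$G(\varphi)=H[\varphi]f,\qquad Y_\varphi=(I+tH)^{-1}G(\varphi),\qquad W_\chi(u)=\langle H[\chi]u,u\rangle_{\mathcal H},$$

and write $W$ for $W_\chi$ with $\chi\equiv1$. The resolvent plays the part of a Kipnis–Varadhan corrector [12]. Note that $tW(Y_\varphi)\le\|G(\varphi)\|^2$.

Let $\varphi^\sharp(x)$ be the maximum of $|\nabla\varphi|$ within distance $r/\rho$ of $x$. If $\zeta\ge0$ equals 1 within that distance of $\operatorname{supp}\varphi$, then for each $z$,

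$$\|H[\varphi]u\|^2\le\langle H[\varphi^2]u,H[\zeta]u\rangle+C\langle H[(\varphi^\sharp)^2]u,u\rangle.\tag{5.3}$$

To see this, subtract the left side from the first term on the right. Indices outside the neighborhood of the support contribute nonnegative terms. The rest is $\frac12\sum(\varphi_x-\varphi_y)^2\langle k_xu,k_yu\rangle$, where $\varphi_x=\varphi((x-z)/\rho)$. Terms with $|x-y|>r$ are nonnegative. Bound the others by Cauchy–Schwarz and $k_x^2=\rho^2r^{-d-2}k_x$.

Taking $u=f$, $\zeta\equiv1$, and summing over $z$ gives

$$\|Y_\varphi\|^2\le\|G(\varphi)\|^2\le C\rho^{-d}\sum_{x\in\rho^{-1}\mathbb Z^d}\big(n^{-1}\varphi(x)^2+\varphi^\sharp(x)^2\big).\tag{5.4}$$

We now make two pigeonhole choices. Put $P_\delta(u)=\sum_{|x-y|\ge\delta\rho}\langle k_xu,k_yu\rangle_{\ell^2(\pi)}$. The quantity $(s/\rho)^2P_{s/\rho}(f)$ does not depend on the choice of $\rho$. By Lemma 3.2(i), its sum over scales $s\in[n^{1/8}\ell,n^{1/4}\ell]$ is bounded. Choose such an $s$ where it is at most $C/\log n$, and a scale $\rho_*$ comparable to $s(\log n)^{1/4}$. We will take $\rho=\rho_*/N$ with $N=2^j$, $m\le j\le2m$. For each fixed $\delta>0$ and large $n$,

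$$P_\delta(f)\le C(\log n)^{-1/2},\qquad P_\delta(Hf)\le C_\delta.\tag{5.5}$$

The second bound follows from Lemma 3.2(i) and (5.1).

Fix $\eta\in C_c^\infty$ equal to 1 on $[-2,2]^d$. Let $\Phi_0(x)=N\eta(x/N)$ and $\Phi_i(x)=x_i\eta(x/N)$. The entries of the array $G(\Phi_i)$ do not depend on $N$, and its squared norm is at most $CN^d$. The operator $N^2H$ does not depend on $N$ either. Since $\sum_j4^{-j}y/(1+4^{-j}y)^2\le C$ for $y\ge0$, the spectral theorem gives a choice of $j$ with

$$\sum_{i=0}^dW(Y_{\Phi_i})\le CN^d/(mt)=o(N^d).\tag{5.6}$$

This fixes $\rho$.

### 5.3. Energy Estimates

**LEMMA 5.4.** *Suppose $\varphi,\chi$ have supports at distance at least $2\delta$. Suppose both functions and their gradients are bounded by $b\ge1$, and one is supported in a ball of radius $b$. Then*

$$W_{\chi^2}(G(\varphi))\le C_\delta\,b^{d+4}(\log n)^{-1/4}.$$

*Proof.* Let $\zeta,\zeta'$ be the indicators of the $r/\rho$-neighborhoods of the two supports. Put $v=H[\varphi^2]H[\chi^2]f$. Products of commuting positive operators are positive, so

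$$\langle v,Hf\rangle\ge\langle v,H[\zeta]f\rangle+\langle v,H[\zeta']f\rangle.$$

Apply (5.3) to $k_y^{1/2}f$ and sum with weights $\chi_y^2$. After summing over $z$, the first term on the right is at least $W_{\chi^2}(G(\varphi))-Cb^{d+4}P_\delta(f)$. By symmetry the second is at least $-Cb^{d+4}P_\delta(f)$. Cauchy–Schwarz for the positive operators $k_xk_y$ bounds the left side by $Cb^{d+4}(P_\delta(f)P_\delta(Hf))^{1/2}$. Now use (5.5). ∎

**LEMMA 5.5.** *Let $\varphi,\zeta,\chi\in C_c^\infty$.*

(a) *If $\zeta=1$ near $\operatorname{supp}\varphi$, then $Y_\varphi=G(\varphi)-tH[\zeta]Y_\varphi+o(1)$ in $\mathcal H$.*

(b) *If $\varphi$ is affine near $\operatorname{supp}\chi$, then $W_{\chi^2}(Y_\varphi)\to0$.*

*Proof.* Let $Y=(I+tH)^{-1}u$. Apply (5.3), substitute $tHY=u-Y$, and use Cauchy–Schwarz. For any smooth cutoff $\psi$ this gives

$$2t\|H[\psi]Y\|^2+W_{\psi^2}(Y)\le W_{\psi^2}(u)+Ct\,W_{(\psi^\sharp)^2}(Y).\tag{5.7}$$

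For (a), take $u=G(\varphi)$ and $\psi=1-\zeta$. By Lemma 5.4 the right side is bounded, so $\|tH[1-\zeta]Y_\varphi\|^2\le Ct\to0$.

For (b), average (5.6) over integer translations. There is $y\in[-N,N]^d$ with $W_{\chi^2}(Y_{\Phi_i(\cdot+y)})=o(1)$ for all $i$. A linear combination $\Phi$ of these translates, with bounded coefficients, agrees with $\varphi$ on a fixed neighborhood of $\operatorname{supp}\chi$. It remains to treat $\Phi-\varphi$.

A dyadic partition of unity writes $\Phi-\varphi=\sum_j\psi_j$, with $1\le2^j\le CN$. Here $\psi_j$ has bounded gradient and is supported in a ball of radius $C2^j$, at distance at least $c2^j$ from $\operatorname{supp}\chi$. By (5.4), $\|G(\psi_j)\|^2\le C2^{jd}$.

Choose $d+2$ nested cutoffs around $\operatorname{supp}\chi$, each equal to 1 near the support of the preceding one. They can be taken with gradients $O(2^{-j})$ and at distance at least $c2^j/2$ from $\operatorname{supp}\psi_j$. Apply (5.7) $d+1$ times and use Lemma 5.4:

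$$W_{\chi^2}(Y_{\psi_j})\le CN^{d+4}(\log n)^{-1/4}+C(t4^{-j})^{d+1}\,2^{jd}/t.$$

The last term is at most $Ct2^{-j}$. Since $N\le4^m$, the square roots of these bounds sum to $o(1)$. ∎

### 5.4. Locality

**LEMMA 5.6.** *If $\bar A$ is disjoint from $\operatorname{supp}\varphi$, then $D_AY_\varphi\to0$.*

*Proof.* Fix a dyadic translate $B$ of $[0,\delta)^d$, with $\delta\in2^{\mathbb Z}$. On $\Omega=\mathbb R^d\setminus\bar B$, define

$$\mathcal Q(\varphi,\psi)=\lim\langle D_BY_\varphi,Y_\psi\rangle.$$

Throughout, $0\le\zeta\le1$ is a cutoff in $C_c^\infty(\Omega)$ equal to 1 near $\operatorname{supp}\varphi$. Then $D_B$ commutes with the terms of $H[\zeta]$.

If $\psi$ is affine near $\operatorname{supp}\varphi$, choose $\zeta$ supported where it is affine. Lemma 5.5 and Cauchy–Schwarz give $|\mathcal Q(\varphi,\psi)|\le C\lim W_\zeta(Y_\psi)^{1/2}=0$. With (5.4), Lemma 5.3 now represents $\mathcal Q$ by a divergence-free $\nu\ge0$.

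We next bound $\nu$ far from $B$. Put $w(\zeta)=\lim W_\zeta(D_Bf)$, so $w(\zeta)\le\int\zeta$. We claim

$$\mathcal Q(\varphi,\varphi)\le\lim\|D_BG(\varphi)\|^2\le C\|\nabla\varphi\|_\infty^2\,w(\zeta).\tag{5.8}$$

For the first inequality, pair Lemma 5.5(a) with $D_BY_\varphi$ and use $D_BH[\zeta]\ge0$. For the second, apply (5.3) to $D_Bf$. The extra term is at most $W_{\varphi^2}(f)^{1/2}W_{\varphi^2}(G(\zeta))^{1/2}$. It tends to zero by (5.1) and Lemma 5.4, because $G(\zeta)=Hf-G(1-\zeta)$.

Take $g$ from (5.2) with $s_1=\delta$. For $\varphi\ge0$,

$$W_\varphi(D_Bf)=\langle D_BG(\varphi),D_Bg\rangle+\langle H[\varphi]D_Bf,f-g\rangle,$$

and the last term tends to zero. Hence $w(\varphi)\le C\|\nabla\varphi\|_\infty w(\zeta)^{1/2}$.

Apply this to nested cutoffs of a shell with radius and width of order $R$. It improves a bound $CR^\theta$ to $CR^{\theta/2-1}$. Starting with $\theta=d$, after $d$ steps we have $w\le C$. Now use (5.8) for coordinate functions times a shell cutoff. Centering coordinates at $B$, we obtain

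$$\operatorname{tr}\nu\{R\le|x|_2\le2R\}\le C\qquad\text{for all large }R.\tag{5.9}$$

The last step is the radial test used for stationary varifolds [2]. Choose a smooth bounded $v$, zero on $[0,d\delta]$, with $0<v'(s)\le C/s$ for $s>d\delta$. The vector field $v(|x|_2)x/|x|_2$ has positive semidefinite derivative, positive definite for $|x|_2>d\delta$. Cut it off between radii $R$ and $2R$, and test $\operatorname{div}\nu=0$ against it. By (5.9) the shell contributes $O(1/R)$. Letting $R\to\infty$ shows that $\nu=0$ on $\{|x|_2>d\delta\}$.

So $D_BY_\varphi\to0$ whenever $\varphi$ is supported there. Taking $\delta$ small and using (3.2) proves the lemma. ∎

### 5.5. Proof of Proposition 5.2

Work in $\mathbb H$. Property (F1) follows from (5.4) and the summation over $z$. Property (F2) follows from Lemma 5.5(a). To obtain (F3) we average out small-scale noise and change the unit once more.

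Call regions *separated* if their closures are disjoint. For separated $A,A'$, split $\varphi$ into a part vanishing near $\bar A$ and a part vanishing near $\bar A'$. Lemma 5.6 gives

$$D_AD_{A'}Y_\varphi=0.\tag{5.10}$$

Thus $D_{\cup A_i}Y_\varphi=\sum D_{A_i}Y_\varphi$, an orthogonal sum, for pairwise separated $A_i$.

For affine $h$, let $Z_h(A)=\|D_AY_\varphi\|^2$, where $\varphi=h$ near $\bar A$. This is well defined, increasing in $A$, and additive over separated regions. For a cube of side $s$, (F1) gives $Z_1\le Cs^{d-2}$ for the constant function 1. A large cube contains order $s^d$ separated translates of any fixed region, so $Z_1\equiv0$. Consequently $Z=\sum_iZ_{x_i}$ is translation invariant, and

$$\alpha=\sup\{Z(A)/|A|:\ A\text{ a region which is a cube}\}$$

is finite by (F1).

Let $\theta$ be a small power of 2. Pack translates of a nearly optimal cube with small gaps. This gives a scale $s$ and a region $A_0$, with closure in $(0,s)^d$, such that $Z(A_0)\ge(\alpha-\theta)s^d$. Put $S=s/\theta$. Let $\mathcal A$ be the union of the translates of $A_0$ by $s\mathbb Z^d$ lying in $[-S/\theta,S/\theta)^d$. Take $S\rho$ as the new unit and set

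$$\hat Y_\varphi=S\,E_{\mathcal A}Y_{\varphi(\cdot/S)}.$$

Its squared norm in the new unit is $S^{2-d}\|E_{\mathcal A}Y_{\varphi(\cdot/S)}\|^2$ in the old one. Take limits first in $n$ and then as $\theta\to0$. This iterated limit is again a limit along an ultrafilter. The norms below are in the old unit.

The bound in (F1) persists. By Lemma 5.6, pieces of $\mathcal A$ away from the support have no effect. So translation invariance holds for dyadic translations, and then for all translations by continuity. For a fixed region $A$ and small $\theta$, $E_{\mathcal A}$ commutes with $E_{SA}$, so (F2) persists. If $A$ is a cube and $\varphi$ is affine near $\bar A$, then

$$\|D_{SA}E_{\mathcal A}Y_{\varphi(\cdot/S)}\|^2\le CS^{-2}\big(Z(SA)-Z(\mathcal A\cap SA)\big)\le C\theta S^{d-2}|A|.$$

This gives (F3) for cubes, and (3.2) gives it for all regions.

Finally, take $\varphi$ supported in $(0,1)^d$ with integral 1. Let $Y=Y_{\varphi(\cdot/S)}$ and $U=[0,S)^d$. Take $g$ from (5.2) for the two scales $s,S$. Lemma 5.5(a) gives $\langle Y,D_Ug\rangle=S^d$. By (5.10), $Y-E_{\mathcal A}Y$ is the orthogonal sum of $D_{A'}Y$ over the pieces $A'$ of $\mathcal A$ in $U$. Therefore

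$$|\langle Y-E_{\mathcal A}Y,D_Ug\rangle|\le\|Y\|\big((S/s)^d\,2a\,s^{d+2}\big)^{1/2}\le C\sqrt a\,\theta S^d.$$

Since $\|D_Ug\|^2\le2aS^{d+2}$, we get $S^{2-d}\|E_{\mathcal A}Y\|^2\ge1/(8a)$ for small $\theta$. So $\hat Y$ is a nonzero flux. ∎

## 6. RIGIDITY

The following result, with Proposition 5.2, proves Proposition 4.1.

**PROPOSITION 6.1.** *Under scale-invariant mixing, every flux is zero.*

We test the flux on a function with a crease. Mixing forces the resulting variable to have bounded conditional mean given the spins near the crease. On the other hand, the effects of small cubes along the crease add up, and they can push that mean arbitrarily high.

### 6.1. A Consequence of Mixing

In this subsection a region $A$ stands for $\rho A\subset\mathbb T$. Set

$$Q=[-1,1)^d,\qquad U=4Q\cap\{x_1\ge0\},\qquad U_1=U\cap3Q,\qquad U_2=U\setminus2Q,$$

and

$$\Delta(X)=\|E_UX\|+\|D_{U_1}X\|+\|D_{\frac32Q}D_{U_2}X\|.$$

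**LEMMA 6.2.** *If $T\ge0$ depends only on $\sigma_Q$, then for every $X$,*

$$\pi(X^2T)\le C\|X\|^2\,\pi(T)+C\|T\|_\infty\Delta(X)^2.\tag{6.1}$$

*The same constant works for Hilbert-valued $X$, and after dyadic dilation and translation of the regions.*

*Proof.* By (1.3) in $U_1$, we have $E_{U_1}T\le CE_UT$. Hence

$$\pi\big((E_{U_1}X)^2T\big)\le C\pi\big((E_{U_1}X)^2E_UT\big)\le C\pi\big(T\,E_U[X^2]\big).$$

Apply (3.1) to $U=U_1\cup U_2$. Up to the error term in (6.1), this bounds $\pi(X^2T)$ by $C\pi(Tw)$, where

$$w=E_U\big[(E_{\frac32Q}D_{U_2}X)^2\big].$$

The function in square brackets does not depend on the spins in $\frac32Q$. By (1.3) in $U$, changing spins in $\frac54Q$ changes $w$ by a bounded factor. So $w\le CE_{\frac54Q}w$. A last use of (1.3) gives $E_{\frac54Q}T\le C\pi(T)$. Thus $\pi(Tw)\le C\pi(T)\pi(w)\le C\pi(T)\|X\|^2$. For Hilbert-valued $X$, sum over coordinates. ∎

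### 6.2. Proof of Proposition 6.1

Suppose $Y\ne0$. By (F2) and (F3), Lemma 5.3 applies to $\langle Y_\varphi,Y_\psi\rangle$. Translation invariance makes $\nu$ a constant matrix times Lebesgue measure. Some diagonal entry is positive, say $\nu_{11}$. By (F1), $Y$ extends to compactly supported Lipschitz functions. By (F3), it satisfies (5.10).

*The crease.* Let $p$ be $\max(x_1,0)$ times a smooth cutoff equal to 1 near $3\bar Q$ and supported in the interior of $4Q$. It is an $H^1$ limit of smooth functions supported in the interior of $U$. It is also an $H^1$ limit of smooth functions affine near $\bar U_1$. Therefore

$$E_UY_p=0,\qquad D_{U_1}Y_p=0,\qquad D_{\frac32Q}D_{U_2}Y_p=0.\tag{6.2}$$

Consider cubes $b=x+sQ$, with $s\in2^{\mathbb Z}$ and $x$ a dyadic point with $x_1=0$. Write $jb=x+jsQ$, and assume $8b\subset\frac12Q$. The rescaled function $p_b=2s\,p((\cdot-x)/2s)$ satisfies the rescaled form of (6.2) and agrees with $p$ near $3\bar b$. We have

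$$cs^{d/2}\le\|D_bY_p\|\le\|D_{3b}Y_p\|\le\|Y_{p_b}\|\le Cs^{d/2}.\tag{6.3}$$

For the lower bound, take a bump $\chi$ of height 1 in $b$. Then $Y_\chi=D_bY_\chi$, $\|Y_\chi\|\le Cs^{d/2-1}$, and $|\langle Y_\chi,Y_p\rangle|=\nu_{11}\int_{x_1=0}\chi\ge cs^{d-1}$.

*Passage to local functions.* Let $\varphi$ be $p$ or $p_b$. By (F3), $Y_\varphi=E_{16Q\setminus4Q}Y_\varphi$. So we may represent it by arrays whose entry at $z$ depends only on the spins in $z+4\rho Q$ and on the configuration $\xi$ outside $z+16\rho Q$.

Translate $z$ to the origin, using the invariance of $\pi$. Regard the array as one function $y_\varphi$ of $\sigma_{4Q}$, with values in the finite-dimensional Hilbert space $\mathcal K$ of functions of $(z,\xi)$, weighted by $\rho^{-d}\pi(\xi)$. By (1.3), the law on $8Q$ given $\xi$ is within a constant factor of its unconditional law. Hence, for any polynomial $\mathsf P$ in operators $E_A$ with $A\subset6Q$,

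$$c\|\mathsf PY_\varphi\|_{\mathcal H}\le\|\mathsf Py_\varphi\|_{L^2(\pi;\mathcal K)}\le C\|\mathsf PY_\varphi\|_{\mathcal H}.\tag{6.4}$$

Write $y=y_p$. Relations (5.10), (6.2), and (6.3) pass to $y$ in the limit.

The function $D_by$ does not depend on $\mathbb T\setminus4Q$, and $D_{6Q\setminus2b}D_by\to0$. Lemma 3.1 gives

$$\|D_by-\pi(D_by\mid\sigma_{2b})\|\to0.\tag{6.5}$$

Let $h=\pi(|y_{p_b}|^2\mid\sigma_{2b})$. Apply the rescaled Lemma 6.2, with $T$ the indicator of $\{h>Cs^d\}$. For large $C$ it gives $\pi((h-Cs^d)_+)\to0$. Since $D_by=D_b\,\pi(y_{p_b}\mid\sigma_{2b})+o(1)$, the function $D_by$ is within $o(1)$ in $L^2$ of a function bounded by $Cs^{d/2}$. With (6.3), this gives

$$\lim\pi(|D_by|)\ge cs^{d/2}.\tag{6.6}$$

Let $\gamma$ be a standard Gaussian vector in $\mathcal K$ and put $X=\langle\gamma,y\rangle_{\mathcal K}$. This is a real function of the spins, and

$$\mathbf E_\gamma\|\mathsf PX\|\le\|\mathsf Py\|,\qquad\mathbf E_\gamma\,\pi(|D_bX|)=\sqrt{2/\pi}\ \pi(|D_by|).\tag{6.7}$$

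*Raising the mean.* Fix an integer $m$. For $1\le j\le m$, choose a family $\mathcal B_j$ of order $s_j^{1-d}$ cubes $b$ as above, of size $s_j$, with the cubes $3b$ pairwise separated. Let $n_j$ count the cubes in the first $j$ families, with $n_0=0$. Choose the sizes successively so that

$$2^{n_{j-1}}s_j^{1/2}\le2^{-j}.\tag{6.8}$$

Let $A_j=\bigcup_{b\in\mathcal B_j}3b$. By (5.10), (6.3), and (6.4), $\lim\|D_{A_j}y\|\le Cs_j^{1/2}$.

Put $X_b=\pi(D_bX\mid\sigma_{2b})$ and $\theta_b=\frac12D_b\operatorname{sgn}X_b$. Both depend only on $\sigma_{2b}$ and lie in the range of $D_b$, and $|\theta_b|\le1$. Define Riesz products by

$$T_0=1,\qquad T_j'=E_{A_j}T_{j-1},\qquad T_j=T_j'\prod_{b\in\mathcal B_j}(1+\theta_b).$$

Each $T_j$ is a probability density depending only on $\sigma_Q$, and $T_j\le2^{n_j}$.

Expand the product in $\pi(XT_j)$. There are three kinds of terms.

1. The term with no factor $\theta_b$ is at least $\pi(XT_{j-1})-2^{n_{j-1}}\|D_{A_j}X\|$.
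2. A term containing two factors $\theta_b,\theta_{b'}$ is at most $2^{n_{j-1}}\|D_bD_{b'}X\|$ in absolute value.
3. The term with the single factor $\theta_b$ is within $2^{n_{j-1}}\|D_bX-X_b\|$ of

$$\pi(T_j'X_b\theta_b)=\tfrac12\pi\big(T_j'\,E_{3b}|X_b|\big)\ge c\,\pi(|X_b|).$$

The last inequality is (1.3) in $3b$.

Average over $\gamma$ and pass to the limit. The terms of the second kind and the errors in those of the third vanish, by (5.10), (6.5), and (6.7). Sum over $j$ and use (6.6)–(6.8). Since $d\ge2$,

$$\lim\mathbf E_\gamma\,\pi(XT_m)\ge c\sum_{j=1}^ms_j^{1-d/2}-C\ge cm-C.$$

On the other hand, $\pi(XT_m)\le\pi(X^2T_m)^{1/2}$. Lemma 6.2 and (6.2) bound the same limit by a constant independent of $m$. Taking $m$ large gives a contradiction. ∎

## 7. FINAL REMARKS

The Metropolis rule entered only through $I-M_x\le2D_{\{x\}}$. The theorems therefore hold for every random-scan chain built from reversible single-site updates, including Barker dynamics and the Gibbs sampler. Under scale-invariant mixing, no choice of acceptance rule gives diffusive speed.

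The constants in Proposition 2.1 are uniform for $\beta\le\beta_c$. So (1.4) also bounds the slowing down of the two- and three-state Potts models as the critical point is approached from high temperature.

Several cases are left open. Translation invariance was used in Section 6, and we have treated only periodic boundary conditions. The four-state Potts model is not covered, because the crossing theorem used here requires $q<4$. For the three-dimensional Ising model, Proposition 2.2 reduces the strict bound to a static question: does the free energy cost of an interface surrounding a cube stay bounded at criticality?
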